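# Model Form Identification in High-Dimensional Functional Linear Regression with Unknown Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Model form identification sorts the coefficient functions of a high-dimensional functional linear regression into null, simple (parametric) and complex (nonparametric) effects. Its existing theory requires exactly observed curves. We study a sparse Gaussian model in which each curve is observed once with additive error. The errors are independent across predictors, and their covariance operators are unknown apart from an upper bound. There are no replicates or external instruments.

For a nondegenerate model with a given active set, we give a necessary and sufficient condition for a simple effect to be identifiable. It shows that dependence among predictors, an obstacle in the existing theory, is indispensable here. Under a quantitative version of this condition, and bounds on sparsity and total RKHS norm, a polynomial-time procedure recovers the forms of all sufficiently separated effects. It needs no irrepresentable condition.

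Under explicit growth conditions, its separation rate between simple and complex effects is minimax up to constants in three cases: errors no rougher than the signals, weak dependence, and sufficiently strong dependence. When strong dependence comes from few sources, this rate equals the rate for error-free curves, even under white noise. When there are many sources, a slower rate with a different exponent takes over.

## 1. Introduction

Scalar-on-function regressions are now often fitted with many curves per subject, such as one for each EEG electrode. For exactly observed curves, reproducing kernel Hilbert space (RKHS) methods come with guarantees for prediction (Cai and Yuan, 2012) and variable selection (Guo et al., 2023; Wu et al., 2026). Guo, Li and Du (2026), following an idea of Zhang et al. (2011), ask for the *form* of each effect as well. Their procedure, MoFI, decides whether a coefficient function is zero, lies in a prescribed finite-dimensional space, or lies outside it.

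Their analysis leaves two difficulties. It excludes measurement error, which they name as a direction for future work. It also limits the dependence among predictors, whereas their EEG channels are strongly dependent. We show that this dependence is what allows the first difficulty to be overcome.

We observe $n$ independent copies of $(Y,W_1,\dots,W_p)$, where
$$
Y=\sum_{j=1}^p\langle X_j,\beta_j\rangle+\varepsilon,\qquad W_j=X_j+U_j. \tag{1}
$$
The inner product is that of $\mathbb L_2[0,1]$. The vector $X=(X_1,\dots,X_p)$, the errors $U_1,\dots,U_p$ and the noise $\varepsilon\sim N(0,\sigma^2)$ are independent, centered and Gaussian. An error may be a generalized process with a bounded covariance operator, such as white noise. All covariances are unknown.

Each $\beta_j$ belongs to an RKHS $\mathbb H=\mathbb H_0\oplus\mathbb H_1$ with $\dim\mathbb H_0=M_0$. We seek the active, simple and complex sets
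$$
\mathcal S=\{j:\beta_j\ne0\},\qquad \mathcal S_0=\{j\in\mathcal S:\beta_j\in\mathbb H_0\},\qquad \mathcal S_1=\mathcal S\setminus\mathcal S_0 .
$$

**Example 1 (An isolated sensor):** Suppose that $X_1$ is independent of the other predictors and $\beta_1$ is constant. Error attenuates different temporal patterns by different amounts, so the regression coefficient of $W_1$ is generally not constant. If the error is as smooth as the signal, smoothing cannot repair this.

**Example 2 (Volume conduction):** Suppose that many electrodes record mixtures of the same sources, each with its own sensor error. An inactive electrode then carries information about the signals at the active electrodes, but none about their errors. It is a valid instrument, although we do not know in advance which electrodes are inactive.

Gaussian errors-in-variables regression is not identifiable without further information (Reiersøl, 1950). For functional data, that information has come from pointwise uncorrelated errors (Cardot et al., 2007), a banded error covariance (Descary and Panaretos, 2019), serial dependence (Chang et al., 2024), or a given instrument (Florens and Van Bellegem, 2015; Seo, 2026). The high-dimensional corrections of Loh and Wainwright (2012) and Belloni et al. (2017) use a known or separately estimated error covariance.

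Using other measurements as instruments is classical in factor analysis (Madansky, 1964). Sparse sets of invalid instruments are treated by Kang et al. (2016) and Gautier et al. (2018). Chao and Swanson (2005) and Mikusheva and Sun (2022) show how the number of instruments limits inference on a finite-dimensional parameter.

Minimax testing rates are known for one clean functional predictor (Hilgert et al., 2013) and for nonparametric regression with given instruments (Breunig and Chen, 2024). Selection at such rates is known in the sparse additive white noise model (Butucea and Stepanova, 2017). These results do not determine when, or at what separation, forms can be identified in (1).

We make **three contributions**:

1. For nondegenerate models with a given active set, we characterize exactly when a simple effect is identifiable (Theorem 1).
2. Under a sparse eigenvalue condition on the cross-covariances, with bounds on sparsity and total RKHS norm, we recover $\mathcal S_0$ and $\mathcal S_1$ in polynomial time at explicit separation levels (Theorem 2).
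3. We prove lower bounds (Theorem 3). In the regimes of Corollary 1, they give the minimax separation between simple and complex effects up to constants, and reveal a phase transition in the number of sources.

Section 2 constructs the procedure, Section 3 states the theory, and Section 4 discusses its limits. The Appendix contains an example and the proofs.

## 2. Methodology

For a matrix or operator $F$ with blocks indexed by predictors, $F^{(A,B)}$ has rows in $A$ and columns in $B$, and $\operatorname{diag}F$ keeps the blocks $F^{(j,j)}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

Let $\{\phi_k\}$ be a uniformly bounded orthonormal basis. Let $\mathbb H$ have kernel $\sum_kk^{-2\alpha}\phi_k\otimes\phi_k$ with $\alpha>1/2$, and let $\mathbb H_0$ be spanned by $\phi_1,\dots,\phi_{M_0}$. Fix $a>1/2$ such that $k^{-a}$ is the order of the standard deviation of $\langle X_j,\phi_k\rangle$. Put $r=a+\alpha$ and
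$$
x_{jk}=k^a\langle X_j,\phi_k\rangle,\qquad \xi_{jk}=k^a\langle W_j,\phi_k\rangle,\qquad \theta_{jk}=k^{-a}\langle\beta_j,\phi_k\rangle .
$$
Then $\langle X_j,\beta_j\rangle=\sum_kx_{jk}\theta_{jk}$ and $\|\beta_j\|_{\mathbb H}^2=\sum_kk^{2r}\theta_{jk}^2$. The complementary component of effect $j$ is $\theta_j^{(1)}=(\theta_{jk})_{k>M_0}$. The basis need not diagonalize any covariance.

Write $\Gamma=\operatorname{Cov}(x)$. For a resolution $m\in\mathcal M=\{M_0,2M_0,4M_0,\dots\}$, a superscript $[m]$ keeps the coordinates $k\le m$, and $\Gamma_m=\operatorname{Cov}(x^{[m]})$.

The procedure uses four quantities defined by Conditions 1–3 below: a sparsity bound $q$, a working size $s$, an error roughness $b$, and a dependence strength $\Lambda\ge1$. We call $d=p/\Lambda$ the *effective number of sources*. With $\tau=m^{2b}$ and $\ell(m,t)=\sqrt{mt}+t$, define
$$
\nu_m=\frac1n\Big(1+\frac\tau\Lambda\Big)+\frac{\tau dm}{n^2}\Big(1+\frac{\tau^2}\Lambda\Big), \tag{2}
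$$
$$
\eta(m,t)=m^{-2r}+\nu_m\,\ell(m,t),\qquad \gamma(m,t)=\tau\nu_m\,s\,(m+t).
$$
Here $\nu_m$ plays the role of the variance of one estimated coefficient. The quantity $\eta$ is the squared separation level, and $\gamma$ measures the size of the model relative to the information available.

### 2.1 Moment Equations and Score Pairs

Fix $m$. Let $\Sigma=\operatorname{Cov}(\xi^{[m]})$ and $\Sigma^\circ=\Sigma-\operatorname{diag}\Sigma$. Because the errors are independent across predictors, $\Sigma^\circ=\Gamma_m-\operatorname{diag}\Gamma_m$.

The diagonal blocks of $\Gamma$ are not observable. However, they enter the equation $\mathbb E(\xi Y)=\Gamma\theta$ only through the vectors $\Gamma^{(j,j)}\theta_j$, which vanish outside $\mathcal S$. We treat these vectors as free parameters and set
$$
D=(\Lambda^{-1/2}\Sigma^\circ,\ I),\qquad y=\Lambda^{-1/2}\mathbb E(\xi^{[m]}Y),\qquad
\vartheta_j=\big(\theta_j^{[m]},\ \Lambda^{-1/2}\Gamma_m^{(j,j)}\theta_j^{[m]}\big).
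$$
Each predictor thus owns $2m$ columns of $D$, and
$$
y=D\vartheta+z,\qquad z=\Lambda^{-1/2}\{\Gamma(\theta-\theta^{[m]})\}^{[m]}. \tag{3}
$$

Fix an integer $J\ge1$, and split the sample into $2+2J(J+1)$ folds of equal size, discarding any remainder. Sample second moments on fold $l$ give estimates $\widehat D_l$ and $\widehat y_l$. As in split-sample instrumental variable estimation (Angrist and Krueger, 1995), we multiply estimates from different folds:
$$
Q=(\widehat D_1^\top\widehat D_2+\widehat D_2^\top\widehat D_1)/2 .
$$
Let $R_A$ be the inverse of $Q^{(A,A)}$, padded with zeros, with $R_\emptyset=0$.

Given a working set $T$, start from $\vartheta^0=0$. For $i=1,\dots,J$, take an unused fold $(\widehat D,\widehat y)$ and compute
$$
g^i=Q\vartheta^{i-1}+\widehat D_1^\top(\widehat y-\widehat D\vartheta^{i-1}),\qquad \vartheta^i=R_Tg^i. \tag{4}
$$
Each iteration removes one order of the bias caused by estimating $D^\top D$. Related polynomial corrections appear in Kong and Valiant (2018). Running (4) twice on disjoint folds gives two versions $g,g'$ of $g^J$, which we call a *score pair* for $T$.

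### 2.2 Step-One (Variable Selection)

For a score pair, define the fit of a set $A$ by
$$
\mathcal F(A)=g^\top R_Ag'.
$$
The noises in $g$ and $g'$ are conditionally independent, so $\mathcal F$ needs no correction involving the error covariance.

We use a forward–backward search in the spirit of Zhang (2011). Given a final level $\lambda_*$, it runs as follows.

1. Start from $A=\emptyset$ and the smallest $\lambda\in\{\lambda_*,2\lambda_*,4\lambda_*,\dots\}$ with $\lambda\ge1$.
2. While possible, add some $j$ with $\mathcal F(A\cup\{j\})-\mathcal F(A)>3\lambda$, or delete some $j\in A$ with $\mathcal F(A)-\mathcal F(A\setminus\{j\})<\lambda$.
3. If $\lambda=\lambda_*$, return $A$. Otherwise halve $\lambda$ and go back to 2.

The procedure stops with an arbitrary answer if a required inverse does not exist or a level takes more than $s$ moves.

Let $0<\delta\le1/3$, $t=\log(p/\delta)$ and $T_0=\emptyset$, and let $B$ be a large constant. For $i=1,\dots,J+1$, compute a score pair for $T_{i-1}$ on unused folds. Let $T_i$ be the output of the search with final level
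$$
\lambda_i=B\big[\eta(m,t)+\{B\gamma(m,t)\}^i/q\big].
$$
Set $\widehat{\mathcal S}=T_{J+1}$.

### 2.3 Step-Two (Model Form Identification)

Let $\bar t=\log(q/\delta)$. Repeat the construction of Section 2.1 at a resolution $\bar m$, with $T=\widehat{\mathcal S}$. The folds of Step-One may be reused. Let $\widehat\theta$ and $\widehat\theta'$ be the $\theta$-parts of $R_Tg$ and $R_Tg'$, and set
$$
\widehat{\mathcal S}_1=\Big\{j\in\widehat{\mathcal S}:\sum_{M_0<k\le\bar m}\widehat\theta_{jk}\widehat\theta'_{jk}>B\,\eta(\bar m,\bar t)\Big\},\qquad
\widehat{\mathcal S}_0=\widehat{\mathcal S}\setminus\widehat{\mathcal S}_1 .
$$

## 3. Theory

### 3.1 Identifiability

This subsection applies to any RKHS $\mathbb H\subset\mathbb L_2[0,1]$. Let $\mathscr C$ be the covariance operator of $X$, and let $\mathscr N$ be the block-diagonal covariance operator of $U$. Two models are *equivalent* if they give $(Y,W)$ the same law. Define
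$$
\mathcal K_A=\{v\in\mathbb H^A:\mathscr C^{(A^c,A)}v=0\}.
$$
This space depends only on the cross-covariances of the observed curves.

Call a model *nondegenerate* if $\sigma^2>0$, $\langle\beta_j,\mathscr C^{(j,j)}\beta_j\rangle>0$ for $j\in\mathcal S$, and both $\mathscr C$ and $\mathscr N$ dominate $c\operatorname{diag}\mathscr C$ for some $c>0$, however small.

**Theorem 1.**

*(i) If two equivalent models have coefficients $\beta,\beta'$ and active sets $\mathcal S,\mathcal S'$, then $\beta-\beta'\in\mathcal K_{\mathcal S\cup\mathcal S'}$. In particular, if $\mathcal K_A=\{0\}$ whenever $|A|\le2q$, then $\beta$ is identifiable among models with at most $q$ active predictors.*

*(ii) Suppose the model is nondegenerate and $v\in\mathcal K_{\mathcal S}$. For all sufficiently small $|h|$, some equivalent model has coefficient $\beta+hv$.*

*Consequently, in a nondegenerate model, an effect $j\in\mathcal S_0$ is simple in every equivalent model with the same active set if and only if $v_j\in\mathbb H_0$ for all $v\in\mathcal K_{\mathcal S}$.*

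**Remark 1.** The criterion fails for independent predictors. It also fails for the separable AR(1) design of Guo et al. (2026), with correlation $\rho\in(0,1)$ and $\mathcal S=\{1,\dots,q\}$, $q\ge2$. There $\mathcal K_{\mathcal S}$ contains every $v$ with $\sum_{j\le q}\rho^{q-j}v_j=0$. In that design, an arbitrarily small error of unknown covariance can make every simple effect unidentifiable.

### 3.2 Selection Consistency

Fix $\kappa\ge1$. We use the following conditions.

**Condition 1.** $|\mathcal S|\le q$, $\sum_j\|\beta_j\|_{\mathbb H}^2\le\kappa$ and $\sigma^2\le\kappa$.

**Condition 2.** For a given $b\in[0,a]$, each $\operatorname{Cov}(\xi_j-x_j)$ is dominated by the diagonal matrix with entries $\kappa k^{2b}$, $k\ge1$.

**Condition 3.** $\|\Gamma\|\le\kappa\Lambda$. For all $|A|\le s$, $m\in\mathcal M$ and $v\in\mathbb R^{m|A|}$,
$$
\|\Gamma^{(A,A)}\|\le\kappa,\qquad \|\Gamma_m^{(A^c,A)}v\|^2\ge\kappa^{-1}\Lambda\|v\|^2 .
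$$

**Condition 4.** $\|\theta_j\|\ge G$ for $j\in\mathcal S$, and $\|\theta_j^{(1)}\|\ge\bar G$ for $j\in\mathcal S_1$.

**Remark 2. (i):** Condition 2 is only an upper bound. The case $b=0$ allows errors as smooth as the signals. The case $b=a$ allows every error covariance operator of norm at most $\kappa$, including white noise.

**(ii):** Condition 3 quantifies the requirement $\mathcal K_A=\{0\}$. Weak dependence means $\Lambda\asymp1$. Appendix A verifies the condition for curves that mix a number of sources of order $d$. It is a real restriction, since the dependence between signals must persist at the resolutions used.

**(iii):** Condition 3 gives $\kappa^{-2}\|v\|^2\le v^\top\Gamma v\le\kappa\|v\|^2$ for $v$ supported on $s$ predictors. Thus $G$ and $\bar G$ measure signal strength in the prediction norm, up to constants.

Below, unspecified constants depend only on $\kappa,J,a,\alpha,b$ and $M_0$.

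**Theorem 2.** *There are constants $C^*,B,C,n_0$ with the following property. Suppose Conditions 1–4 hold with $s\ge C^*q$ and $n\ge n_0$. Suppose $m,\bar m\in\mathcal M$ satisfy*
$$
\max\{\gamma(m,t),\gamma(\bar m,\bar t)\}\le n^{-1/J},\qquad G^2\ge C\eta(m,t),\qquad \bar G^2\ge C\eta(\bar m,\bar t). \tag{5}
$$
*Then*
$$
\Pr(\widehat{\mathcal S}_0=\mathcal S_0,\ \widehat{\mathcal S}_1=\mathcal S_1)\ge1-C\delta .
$$
*Given the scores, the procedure uses a number of arithmetic operations polynomial in $n$ and $p$.*

### 3.3 Minimax Rate of Form Identification

Let $\mathcal R(G,\bar G)$ be the minimax probability of failing to recover $(\mathcal S_0,\mathcal S_1)$ over the models satisfying Conditions 1–4. Put $t_p=\log(ep)$, $t_q=\log(eq)$, and
$$
\nu_m^0=\frac1n\Big(1+\frac\tau\Lambda\Big),\qquad
\nu_m^-=\nu_m^0+\frac{\tau dm}{n^2}\Big(1+\frac{\tau^2}{\Lambda^2}\Big).
$$

**Theorem 3.** *There are absolute constants $\kappa_0,C_\star$ and a constant $c>0$ with the following property. Let $\kappa\ge\kappa_0$, $s\ge q$, $d\ge C_\star st_p$ and $m\in\mathcal M$. Then $\mathcal R(G,\bar G)\ge1/5$ in each of these cases:*

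*(i) $G^2\le1/q$ and $\bar G^2\le c\min\{m^{-2r},\ \nu_m^-\ell(m,t_q),\ 1/q\}$;*

*(ii) $G^2\le1/q$ and $\bar G^2\le c\min\{m^{-2r},\ \nu_m^0\ell(m,t_q)\}$;*

*(iii) $\max(G^2,\bar G^2)\le c\min\{m^{-2r},\ \nu_m^0\ell(m,t_p)\}$.*

*Parts (i) and (ii) hold even if $\mathcal S$ is known. Parts (ii) and (iii) hold even if $\mathscr C$ and $\mathscr N$ are known. They also hold for error-free curves, with $1/n$ in place of $\nu_m^0$.*

Define a rate $\Psi$ in two regimes.

**(a)** If $\Lambda\ge n^{8b/(4r+1)}$, which is automatic when $b=0$, let
$$
\Psi=\Big(\frac{\sqrt{t_q}}{n}\Big)^{\frac{4r}{4r+1}}+\Big(\frac{d\sqrt{t_q}}{n^2}\Big)^{\frac{4r}{4r+4b+3}} .
$$

**(b)** If $\Lambda\asymp1$, let
$$
\Psi=\Big(\frac{\sqrt{t_q}}{n}\Big)^{\frac{4r}{4r+4b+1}}+\Big(\frac{p\sqrt{t_q}}{n^2}\Big)^{\frac{4r}{4r+12b+3}} .
$$

**Corollary 1.** *Let $\kappa\ge\kappa_0$ and $s=\lceil C^*q\rceil$. In regime (a) or (b), suppose that for some fixed $\varsigma>0$,*
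$$
C_\star st_p\le d\le n^{2-\varsigma},\qquad t_p\le\Psi^{-\frac1{2r}},\qquad q\le n^{-\varsigma}\,\Psi^{-\frac{4r-4b-1}{4r}} .
$$
*There are constants $c,C>0$, which may also depend on $\varsigma$, such that for large $n$ and $C\Psi\sqrt{t_p}\le G^2\le1/q$,*
$$
\mathcal R(G,\bar G)\le1/10\ \text{ if }\ \bar G^2\ge C\Psi,\qquad\quad
\mathcal R(G,\bar G)\ge1/5\ \text{ if }\ \bar G^2\le c\Psi .
$$
*The stated range of $G$ is nonempty, and the procedure of Section 2 attains the upper bound.*

**Remark 3. (i):** In regime (a), the first term of $\Psi$ dominates when $d\le n^{(4r-4b-1)/(4r+1)}$. By Theorem 3(ii), observing the curves without error would then improve the separation by at most a constant. This includes the white noise case $b=a$.

**(ii):** In regime (b), the first term dominates when $p\le n^{(4r-4b-1)/(4r+4b+1)}$. Knowing all the covariances would then not improve the rate.

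**(iii):** Beyond these thresholds, up to logarithms, the second term dominates. It is the cost of learning how to combine the instruments. Once $d\ge n^2$, Theorem 3(i) with $m=M_0$ rules out reliable identification at $G^2=1/q$ and $\bar G^2=c/q$. The departure from the simple form is then a fixed fraction of the effect.

**(iv):** For clean curves, Guo et al. (2026) obtain a sufficient level $\bar G^2\asymp q/\sqrt n$. The first term in regime (a) is $o(n^{-4/5})$, since $r>1$. The assumptions are not nested: they bound each RKHS norm separately and need no lower bound on dependence.

## 4. Discussion

With unknown measurement error, the inactive predictors supply the information that identifies the forms of the active ones. They should therefore be kept after variable selection. Our Step-Two uses all $p$ curves as instruments, although it fits only the selected ones.

The bounds do not match in every regime. The second terms of $\nu_m$ and $\nu_m^-$ differ by a factor of order $1+\min(\Lambda,\tau^2/\Lambda)$. We have therefore not determined the rate for rough errors when $1\ll\Lambda\ll\tau^2$ and the second term of (2) dominates. Nor have we determined the optimal selection level $G$ whenever that term dominates.

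Errors shared across predictors, such as blink artifacts, are outside the model. The tuning uses the parameters of the model class, and the sample splitting makes the constants large. Adaptation and numerical performance remain to be studied.

## Appendix

### A. An Example Satisfying the Dependence Condition

Partition the frequencies into the bands $\{1,\dots,M_0\}$ and $\{m+1,\dots,2m\}$, $m\in\mathcal M$. Let $d_0=\lfloor d/10^4\rfloor$ and $\Lambda_0=p/d_0$. For each band $\mathcal I$, let $\mathsf L_{\mathcal I}$ be a $p|\mathcal I|\times d_0|\mathcal I|$ matrix of loadings.

Call such a matrix *good* if two properties hold:

- its singular values lie in $[\frac12\sqrt{\Lambda_0},\frac32\sqrt{\Lambda_0}]$;
- the submatrix formed by the rows of any $s$ predictors has singular values in $[\frac12,\frac32]$.

Let $\Gamma^{\mathsf L}$ be the direct sum over bands of $\mathsf L_{\mathcal I}\mathsf L_{\mathcal I}^\top$.

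**Lemma 1.** *Let $d\ge C_\star st_p$ with $C_\star$ large. A loading matrix with independent $N(0,1/(d_0|\mathcal I|))$ entries is good with probability at least $0.99$. If all the loading matrices are good and $0\preceq\Gamma'\preceq5I$, then $\Gamma=\Gamma^{\mathsf L}+\Gamma'$ satisfies Condition 3 with an absolute constant $\kappa_0$.*

*Proof.* The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, are within $\sqrt{n_2}+u$ of $\sqrt{n_1}$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Taking $u=\sqrt{n_1}/4$ bounds the failure probability by $2e^{-p/32}+2p^se^{-d_0/32}\le0.01$.

For good loadings, $\|\Gamma\|\le\frac94\Lambda_0+5$ and $\|\Gamma^{(A,A)}\|\le7.25$. Each resolution is a union of bands. Hence, for $v$ supported on $A$,
$$
\|\Gamma_m^{(A^c,A)}v\|\ge\|\Gamma_mv\|-7.25\|v\|\ge(\sqrt{\Lambda_0}/4-12.25)\|v\|\ge\sqrt{\Lambda_0}\|v\|/8 .
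$$
Since $10^4\Lambda\le\Lambda_0\le2\cdot10^4\Lambda$, the claim follows. ∎

### B. Technical Proofs

#### B.1. Proof of Theorem 1

The law of $(Y,W)$ determines, and is determined by, $\mathscr C+\mathscr N$, $\mathscr C\beta$ and $\langle\beta,\mathscr C\beta\rangle+\sigma^2$. Equivalent models therefore share the off-diagonal blocks of $\mathscr C$. For $A=\mathcal S\cup\mathcal S'$, the rows of $\mathscr C\beta$ in $A^c$ involve only these blocks. This proves (i).

For (ii), let $\beta'=\beta+hv$. For $j\in\mathcal S$ define
$$
g_j=-h(\mathscr Cv)_j,\qquad k_j=\frac{\mathscr C^{(j,j)}\beta_j'}{\langle\beta_j',\mathscr C^{(j,j)}\beta_j'\rangle},\qquad
\Xi_j=g_j\otimes k_j+k_j\otimes g_j-\langle g_j,\beta_j'\rangle\,k_j\otimes k_j .
$$
Set $\Xi_j=0$ for $j\notin\mathcal S$, and let $\Xi$ be block diagonal with these blocks. Then $\Xi_j\beta_j'=g_j$ for $j\in\mathcal S$. By Cauchy–Schwarz, for every $f$,
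$$
|\langle f,\Xi_jf\rangle|\le3|h|\Big(\frac{\langle v,\mathscr Cv\rangle}{\langle\beta_j',\mathscr C^{(j,j)}\beta_j'\rangle}\Big)^{1/2}\langle f,\mathscr C^{(j,j)}f\rangle .
$$
For small $|h|$, nondegeneracy shows that $\mathscr C'=\mathscr C+\Xi$ and $\mathscr N'=\mathscr N-\Xi$ are covariance operators. It also shows that $\sigma'^2=\sigma^2-h\langle v,\mathscr C\beta\rangle$ is positive.

Since $\mathscr Cv$ vanishes outside $\mathcal S$, we have $\mathscr C'\beta'=\mathscr C\beta$. The two models are thus equivalent, and for small $|h|$ they have the same active set. The last assertion follows from (i) and (ii). ∎

#### B.2. Concentration Bounds

In B.2 and B.3, assume Conditions 1–3. Fix $m$, a deterministic nonempty set $\mathcal U\supset\mathcal S$, and $t\ge\log(|\mathcal U|/\delta)$. Abbreviate $\nu_m,\eta(m,t),\gamma(m,t)$ to $\nu,\eta,\gamma$. Assume that $\gamma\le n^{-1/J}$ and that $n$ is large. With $N=s(m+t)$,
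$$
\gamma=\tau\nu N,\qquad N\le n,\qquad e^{-N}\le\delta,\qquad \gamma^J\le1/n\le\eta .
$$

Call a vector *sparse* if it is supported on at most $s$ predictors in $\mathcal U$. Put $\|f\|_s=\sup u^\top f$ and $\|F\|_s=\sup u^\top Fv$, with suprema over sparse unit vectors.

Taking a $1/4$-net for each support gives at most $e^{5N}$ points. On them, these suprema and the supremum of any seminorm are attained up to a factor of 2. The phrase "by the net" means a union bound over these points, or pairs of them, with tail parameter $x=11N$. Each use costs probability $C\delta$.

*Population bounds.* For $v=(v',v'')$ supported on $A$ with $|A|\le s$,
$$
\|Dv\|^2=\Lambda^{-1}\|\Gamma_m^{(A^c,A)}v'\|^2+\|\Lambda^{-1/2}(\Sigma^\circ)^{(A,A)}v'+v''\|^2\asymp\|v\|^2. \tag{6}
$$
Indeed, the first term lies between $\kappa^{-1}\|v'\|^2$ and $\kappa^2\|v'\|^2$, and $\|(\Sigma^\circ)^{(A,A)}\|\le\kappa$. The inequality $\|\Gamma v\|^2\le\|\Gamma\|\,v^\top\Gamma v$ also gives $\|z\|^2\le\kappa^3m^{-2r}$.

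Let $\Sigma^+=\Sigma+\operatorname{diag}\Sigma$ and $|v|_+^2=v^\top\Sigma^+v$. Conditions 1–3 and $b<r$ give
$$
\|\Sigma^+\|\le C(\Lambda+\tau),\qquad \operatorname{tr}(\Sigma^+\Sigma)\le Cpm(\Lambda+\tau^2),\qquad |\theta^{[m]}|_+^2+\operatorname{Var}(Y)\le C .
$$
They also give $|v|_+^2\le C\tau\|v\|^2$ for sparse $v$.

*One fold.* For fixed $u,v\in\mathbb R^{pm}$, the quantity $u^\top\widehat\Sigma^\circ v$ averages independent copies of
$$
(u^\top\xi^{[m]})(v^\top\xi^{[m]})-\sum_j(u_j^\top\xi_j^{[m]})(v_j^\top\xi_j^{[m]}).
$$
By Cauchy–Schwarz, this variable has subexponential norm at most $C|u|_+|v|_+$. Bernstein's inequality (Vershynin, 2018, Section 2.8) shows that, for $1\le x\le11n$ and with probability at least $1-4e^{-x}$,
$$
|u^\top(\widehat\Sigma^\circ-\Sigma^\circ)v|\le C|u|_+|v|_+\sqrt{x/n},\qquad
|u^\top(\widehat y-y)|\le C|u|_+\sqrt{x/(n\Lambda)} . \tag{7}
$$

**Lemma 2.** *With probability at least $1-C\delta$, folds 1 and 2 satisfy:*

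*(a) $|\widehat D_1u|_+^2\le Cn\Lambda\nu\|u\|^2$ for all sparse $u$;*

*(b) $\|\widehat D_1^\top D-D^\top D\|_s+\|Q-D^\top D\|_s\le C\sqrt\gamma$;*

*(c) $\|\widehat D_1^\top z\|_s\le Cm^{-r}$.*

*Proof.* Let $n'\asymp n$ be the fold size. Fix a sparse unit vector $v\in\mathbb R^{pm}$. Let $e\in\mathbb R^{n'}$ hold the observations of $v^\top\xi^{[m]}$, whose variance is $\sigma_v^2\le C\tau$. Gaussian regression on $e$ gives
$$
(\widehat\Sigma-\Sigma)v=\Big(\frac{\|e\|^2}{n'\sigma_v^2}-1\Big)\Sigma v+\frac{\|e\|}{n'}\,\chi .
$$
Here $\chi$ is centered Gaussian, is independent of $e$, and has covariance dominated by $\Sigma$.

We have $|\Sigma v|_+^2\le\|\Sigma^+\|^2\sigma_v^2$. Gaussian concentration gives $|\chi|_+^2\le2\operatorname{tr}(\Sigma^+\Sigma)+4x\|\Sigma^+\|^2$ with probability at least $1-e^{-x}$. Chi-square tails control $\|e\|^2$.

Bernstein's inequality and the net also give $\max_{j\in\mathcal U}\|(\widehat\Sigma-\Sigma)^{(j,j)}\|\le C\tau\sqrt{N/n}$. Hence $|\{\operatorname{diag}(\widehat\Sigma-\Sigma)\}v|_+^2\le C\tau^3N/n$. Combining these bounds by the net, uniformly in $v$,
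$$
\Lambda^{-1}|(\widehat\Sigma^\circ-\Sigma^\circ)v|_+^2\le\frac{C\tau}{n\Lambda}\{pm(\Lambda+\tau^2)+(\Lambda+\tau)^2N\}\le Cn\Lambda\nu(1+\gamma).
$$
By (6), $|Du|_+^2\le C(\Lambda+\tau)\|u\|^2\le Cn\Lambda\nu\|u\|^2$. This proves (a).

For sparse unit vectors $u,v$, write
$$
u^\top(\widehat D_1^\top\widehat D_2-D^\top D)v=(Dv)^\top(\widehat D_1-D)u+(\widehat D_1u)^\top(\widehat D_2-D)v .
$$
Apply (7) to each term, conditioning on fold 1 for the second. By the net, each is at most $C\sqrt{\nu\tau N}$ in absolute value. This proves (b). The same argument gives $|z^\top(\widehat D_1-D)u|\le C\sqrt\gamma\|z\|$, which with (6) proves (c). ∎

From now on, fix folds 1 and 2 in this event. By (6) and (b), there is $L\ge1$, depending only on $\kappa$, such that $\|\vartheta\|^2\le L$ and
$$
L^{-1}I\preceq Q^{(A,A)}\preceq LI\qquad(A\subset\mathcal U,\ |A|\le s).
$$
Put $\mu=Q\vartheta$, and let $E(A)=\sum_{j\in\mathcal S\setminus A}\|\vartheta_j\|^2$ be the signal missed by $A$. If $|A\cup\mathcal S|\le s$, then $R_A\mu$ minimizes $(v-\vartheta)^\top Q(v-\vartheta)$ over $v$ supported on $A$. The minimum is $\mu^\top(R_{A\cup\mathcal S}-R_A)\mu$. Therefore
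$$
E(A)/L\le\mu^\top(R_{A\cup\mathcal S}-R_A)\mu\le LE(A),\qquad \|R_A\mu-\vartheta\|^2\le L^2E(A). \tag{8}
$$

**Lemma 3.** *Fix $T\subset\mathcal U$ with $|T\cup\mathcal S|\le s$, and let $(g,g')$ be a score pair for $T$. There are a constant $C_0\ge1$ and an event $\mathcal E$ of probability at least $1-C\delta$ with the following property.*

*Let $1\le k\le s$. Let $H\succeq0$ be a fixed matrix supported on at most $s$ predictors in $\mathcal U$, with $\|H\|\le L^3$ and rank at most $2mk$. The probability that $\mathcal E$ occurs and*
$$
\tfrac14\mu^\top H\mu-C_0\{k\eta+\gamma E(T)\}\le g^\top Hg'\le3\mu^\top H\mu+C_0\{k\eta+\gamma E(T)\} \tag{9}
$$
*fails is at most $Ce^{-2kt}$.*

*Proof.* Put $h=E(T)$, $f=R_T\mu-\vartheta$ and $\Delta=\widehat D_1^\top D-Q$. Then $\|f\|^2\le L^2h$ and $\|\Delta\|_s\le C\sqrt\gamma$. By (3) and (4),
$$
g^i-\mu=\Delta(\vartheta-\vartheta^{i-1})+\widehat D_1^\top z+w^i,\qquad \vartheta^i-\vartheta=f+R_T(g^i-\mu), \tag{10}
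$$
where $w^i=\widehat D_1^\top\{(\widehat y-y)-(\widehat D-D)\vartheta^{i-1}\}$ uses the fresh fold.

Condition on the past. For a sparse unit vector $u$, (7) and Lemma 2(a) give, with probability at least $1-4e^{-x}$,
$$
|u^\top w^i|^2\le C\nu x\,(1+\tau\|\vartheta^{i-1}-\vartheta\|^2). \tag{11}
$$
By the net, $\|w^i\|_s^2\le C(\nu N+\gamma\|\vartheta^{i-1}-\vartheta\|^2)$. Both $\nu N$ and $m^{-2r}$ are at most $1/\tau$. Induction in (10) therefore gives
$$
\|\vartheta^i-\vartheta\|^2\le C(h+\tau^{-1}+\gamma^i),\qquad0\le i\le J. \tag{12}
$$
Let $\mathcal E$ be the event that (12) holds for both runs. It has probability at least $1-C\delta$.

Let $\widetilde w^i$ equal $w^i$ if (12) holds at step $i-1$, and zero otherwise. Unrolling (10) shows that, on $\mathcal E$,
$$
g=\mu+\zeta+w,\qquad w=\sum_{i=1}^J(-\Delta R_T)^{J-i}\widetilde w^i,
$$
where
$$
\zeta=(-\Delta R_T)^{J-1}(\Delta\vartheta+\widehat D_1^\top z)+\sum_{i=0}^{J-2}(-\Delta R_T)^i(\widehat D_1^\top z-\Delta f).
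$$
The vector $\zeta$ is nonrandom, and $\|\zeta\|_s^2\le C(\gamma^J+m^{-2r}+\gamma h)\le C(\eta+\gamma h)$.

For a sparse unit vector $u$, the vector $(R_T\Delta^\top)^{J-i}u$ is sparse and has squared norm at most $C\gamma^{J-i}$. So (11) and the definition of $\widetilde w^i$ give
$$
\Pr(|u^\top w|^2>\nu_1x)\le4Je^{-x},\qquad \nu_1=C\nu(1+\tau h+\tau\gamma^{J-1}). \tag{13}
$$
Likewise $g'=\mu+\zeta+w'$ on $\mathcal E$, where $w'$ is an independent copy of $w$.

Take $x=2kt$ and $V=(\mu+\zeta)^\top H(\mu+\zeta)$. Each bound below fails with probability at most $Ce^{-x}$. By (13), each of $|(\mu+\zeta)^\top Hw|$ and $|(\mu+\zeta)^\top Hw'|$ is at most $V/4+L^3\nu_1x$. A net of the range of $H$ gives $\|Hw'\|^2\le C\nu_1(mk+x)$. Conditioning on $w'$ and using (13) again,
$$
|w^\top Hw'|\le C\nu_1\sqrt{x(mk+x)}\le C\nu_1k\,\ell(m,t).
$$
Since $k\ell(m,t)\le2N$, we have $\nu_1k\ell(m,t)\le C(k\eta+\gamma h+\gamma^J)$. Finally,
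$$
\tfrac12\mu^\top H\mu-\zeta^\top H\zeta\le V\le2\mu^\top H\mu+2\zeta^\top H\zeta .
$$
Together these bounds give (9). ∎

#### B.3. Analysis of the Search

Take $\mathcal U=\{1,\dots,p\}$. For $|A|\le s-q$, let $k=|A\triangle\mathcal S|$ and define
$$
H_1=\sum_{j\in\mathcal S\setminus A}(R_{A\cup\{j\}}-R_A),\qquad H_2=\sum_{j\in A\setminus\mathcal S}(R_A-R_{A\setminus\{j\}}),
$$
$$
H_3=R_{A\cup\mathcal S}-R_A,\qquad H_4=R_{A\cup\mathcal S}-R_{\mathcal S}.
$$
These matrices are positive semidefinite, are supported on $A\cup\mathcal S$, and have rank at most $2mk$.

Block inversion gives $H_3=F^\top P^{-1}F$ and $H_1=F^\top(\operatorname{diag}P)^{-1}F$. Here $Fv=(v-QR_Av)_{\mathcal S\setminus A}$, and $P$ is a Schur complement with spectrum in $[1/L,L]$. Hence $L^{-2}H_3\preceq H_1\preceq L^2H_3$. Block inversion also gives
$$
v^\top H_2v=\sum_{j\in A\setminus\mathcal S}(R_Av)_j^\top\big(R_A^{(j,j)}\big)^{-1}(R_Av)_j\le L\|(R_Av)_{A\setminus\mathcal S}\|^2 .
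$$
Thus all four matrices have norm at most $L^3$. By (8),
$$
\mu^\top H_1\mu\ge L^{-3}E(A),\quad \mu^\top H_2\mu\le L^3E(A),\quad \mu^\top H_3\mu\le LE(A),\quad \mu^\top H_4\mu=0. \tag{14}
$$

**Lemma 4.** *There are constants $C_2\ge L$ and $C^*$, depending only on $L$, with the following property. Let $s\ge C^*q$ and $\eta_1,Z\ge0$. Suppose that for every $A\ne\mathcal S$ with $|A|\le s-q$, the matrices $H_1,\dots,H_4$ satisfy (9) with its error term replaced by $k\eta_1+Z$.*

*If $\lambda_*\ge C_2(\eta_1+Z/q)$, then the search makes at most $s$ moves per level. Its output satisfies $|A|\le s-q$ and*
$$
\lambda_*|A\triangle\mathcal S|+E(A)\le C_2(\lambda_*|\mathcal S\setminus A|+Z). \tag{15}
$$

*Proof.* Let $C_1=4L^3$ and $C_2=13C_1^2$. Write $k_-=|\mathcal S\setminus A|$ and $k_+=|A\setminus\mathcal S|$.

Suppose a level $\lambda\ge\lambda_*$ ends at a set with $|A|\le s-q$. No addition or deletion is then possible, so $g^\top H_1g'\le3\lambda k_-$ and $g^\top H_2g'\ge\lambda k_+$. By (14),
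$$
E(A)\le C_1(3\lambda k_-+k\eta_1+Z),\qquad \lambda k_+\le C_1E(A)+k\eta_1+Z .
$$
Since $\lambda\ge4C_1^2\eta_1$, substitution gives $\lambda k\le8C_1^2\lambda k_-+4C_1^2Z$. It follows that $E(A)\le C_1(5\lambda k_-+2Z)$. This proves (15) with $\lambda$ in place of $\lambda_*$.

It remains to control the size of $A$, which we do by induction over the levels. At the start of level $\lambda$,
$$
2\lambda k+E(A)\le4C_2q\lambda .
$$
At the first level, this follows from $A=\emptyset$, $E(A)\le L$ and $\lambda\ge1$. At later levels it follows from (15) at level $2\lambda$ and from $Z\le q\lambda$.

Let $\Phi(A)=\mathcal F(\mathcal S)-\mathcal F(A)+2\lambda|A|$. Since $R_{\mathcal S}-R_A=H_3-H_4$, the hypothesis and (14) give
$$
-2(k\eta_1+Z)\le\mathcal F(\mathcal S)-\mathcal F(A)\le C_1E(A)+2(k\eta_1+Z).
$$
So $\Phi\le C_3q\lambda$ at the start of the level, with $C_3$ depending only on $L$. Also $\Phi(A)\ge\lambda(|A|-3q)$ whenever $|A|\le s-q$.

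Every move lowers $\Phi$ by more than $\lambda$ and changes $|A|$ by one. With $C^*=C_3+5$, induction over the moves keeps $|A|\le(C_3+3)q$. There are at most $(C_3+3)q$ moves. ∎

#### B.4. Proof of Theorem 2

*Step-One.* Take $\mathcal U=\{1,\dots,p\}$ and $B=5C_0C_2^2$. With $C$ large in (5),
$$
\|\vartheta_j\|^2\ge G^2-\kappa m^{-2r}>2C_2B\eta\qquad(j\in\mathcal S). \tag{16}
$$
We show by induction that $|T_i|\le s-q$ and $E(T_i)\le4C_2B(B\gamma)^i$. This holds for $i=0$.

In round $i$, condition on the earlier folds and apply Lemma 3 with $T=T_{i-1}$. At most $p^k$ sets satisfy $|A\triangle\mathcal S|=k$, a counting device familiar from Wainwright (2009). Since $\sum_{k\ge1}p^ke^{-2kt}\le\delta$, the hypothesis of Lemma 4 holds with probability at least $1-C\delta$, with
$$
\eta_1=C_0\eta,\qquad Z=C_0\gamma E(T_{i-1})\le4C_0C_2(B\gamma)^i .
$$
The choice of $B$ ensures that $\lambda_i\ge C_2(\eta_1+Z/q)$. By (15),
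$$
E(T_i)\le C_2B\eta\,|\mathcal S\setminus T_i|+2C_2B(B\gamma)^i .
$$
By (16), the first term is at most $E(T_i)/2$. This completes the induction.

In the last round, $(B\gamma)^{J+1}\le1/n\le\eta$ for large $n$. Hence $B\eta\le\lambda_{J+1}\le2B\eta$. For $k\ge1$, the error term in (9) is at most $5C_0C_2k\eta$. We may therefore apply Lemma 4 with $\eta_1=5C_0C_2\eta$ and $Z=0$. It gives
$$
\lambda_{J+1}|\widehat{\mathcal S}\triangle\mathcal S|+E(\widehat{\mathcal S})\le2C_2B\eta\,|\mathcal S\setminus\widehat{\mathcal S}| .
$$
By (16), this forces $\mathcal S\setminus\widehat{\mathcal S}=\emptyset$, and then $\widehat{\mathcal S}=\mathcal S$.

*Step-Two.* Assume $\mathcal S\ne\emptyset$, and consider Step-Two run on the deterministic set $\mathcal S$. Apply Lemmas 2 and 3 at $(\bar m,\bar t)$ with $\mathcal U=T=\mathcal S$, so that $E(T)=0$.

Let $P_j$ project onto the coordinates $\theta_{jk}$, $M_0<k\le\bar m$. The statistic for predictor $j$ is $g^\top Hg'$ with $H=R_{\mathcal S}P_jR_{\mathcal S}$, and $\mu^\top H\mu=\|P_j\vartheta\|^2$. This is zero for $j\in\mathcal S_0$ and at least $\bar G^2-\kappa\bar m^{-2r}$ for $j\in\mathcal S_1$.

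Use (9) with $k=1$ and a union bound over $j\in\mathcal S$. All labels are then correct with probability at least $1-C\delta$. On the event $\widehat{\mathcal S}=\mathcal S$, this run coincides with the actual Step-Two. A final union bound gives the stated probability.

Each search has $O(\log n)$ levels and at most $s$ moves per level. By (5), $sm$ and $s\bar m$ are at most $n$. The running time is therefore polynomial. ∎

#### B.5. Proof of Theorem 3

We use the second-moment method with random signs (Ingster and Suslina, 2003). In part (i), the alternatives move covariance between signal and error, so that the law of the observed curves does not change.

**Three elementary facts.** First, let $P_0,\dots,P_k$ be laws whose correct answers are all different. Suppose that
$$
\mathbb E_0(dP_j/dP_0)^2\le2.2k\qquad(1\le j\le k). \tag{17}
$$
Then every procedure errs with probability above $1/4$ under one of these laws. Otherwise Cauchy–Schwarz would give $9/16\le2.2k\,P_0(\text{answer }j)$ for each $j\ge1$. Averaging over $j$ would yield $9/16\le2.2/4$, which is false.

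Second, let $v,v'$ be independent and uniform on $\{\pm\rho/\sqrt m\}^m$. Let $t=\log(ek)$ and $\|H\|\rho^2\le0.02\,\ell(m,t)$. Hoeffding's lemma and the bound $|v^\top Hv'|\le\|H\|\rho^2$ give
$$
\mathbb E\,e^{|v^\top Hv'|}\le2\exp\Big\{\min\Big(\|H\|\rho^2,\frac{\|H\|^2\rho^4}{2m}\Big)\Big\}\le2e^{0.04t}\le2.1k. \tag{18}
$$

Third, let
$$
\Delta_u=\begin{pmatrix}0&u\\u^\top&w\end{pmatrix},
$$
and let $\mathcal L_u$ be the density of $N(0,I+\Delta_u)$ relative to $N(0,I)$. If $\|u\|^2,\|u'\|^2,|w|\le0.1$, Gaussian integration gives
$$
\mathbb E_0\mathcal L_u\mathcal L_{u'}=\det(I-\Delta_u\Delta_{u'})^{-1/2}=\{(1-u^\top u')^2-w^2\}^{-1/2}\le e^{2|u^\top u'|+w^2}. \tag{19}
$$

**The hypotheses.** In each part, let $\rho^2$ equal the stated upper bound on $\bar G^2$, and let $\mathcal I=\{m+1,\dots,2m\}$. In (i) and (ii), take $\mathcal S=\{1,\dots,q\}$ and $\theta^0_{j1}=q^{-1/2}$ for $j\in\mathcal S$, with all other coordinates zero. In (iii), take $\theta^0=0$.

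Hypothesis 0 has coefficient $\theta^0$. Hypothesis $j$ has coefficient $\theta=\theta^0+v$, where $v$ has independent entries $\pm\rho/\sqrt m$ on band $\mathcal I$ of predictor $j$. The index $j$ ranges over $\mathcal S$ in (i) and (ii), and over all predictors in (iii). For small $c$, Condition 4 holds and $\sum_j\|\beta_j\|_{\mathbb H}^2\le2$. Fix good loadings on every band other than $\mathcal I$.

**Part (i): construction.** Draw $\mathsf L=\mathsf L_{\mathcal I}$ from the Gaussian law in Lemma 1. Let $\Pi$ and $\mathsf L_c$ be its rows in $\mathcal S$ and $\mathcal S^c$. Put
$$
d_1=d_0m,\qquad \omega=\{1+4\tau/(9\Lambda_0)\}^{-1},\qquad\text{so that}\qquad
\nu_m^-\asymp\frac1{\omega n}+\frac{\tau d_1}{(\omega n)^2}.
$$
Let $\iota$ be the unit vector of coordinate $(j,1)$, and define
$$
\Xi=(4+\omega)\{q\rho^2\iota\iota^\top-\sqrt q\,(v\iota^\top+\iota v^\top)\}.
$$
Under hypothesis 0, take $v=0$ and $\Xi=0$. The matrix $\Xi$ involves only predictor $j$. It satisfies $\Xi\theta=-(4+\omega)v$, and $\|\Xi\|\le1$ because $q\rho^2\le c$.

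Let $V_0$ be diagonal, with entries $\tau$ on $\mathcal I$ and 1 elsewhere. Take $\sigma^2=1$ and
$$
\Gamma=\Gamma^{\mathsf L}+4I-(1-\omega)\Pi\Pi^\top+\Xi,\qquad \operatorname{Cov}(\xi-x)=V_0-\Xi .
$$
Here $\Pi\Pi^\top$ is padded with zeros. If $\mathsf L$ is good, then $\|\Pi\Pi^\top\|\le9/4$, and Conditions 1–3 hold by Lemma 1. The scores define $\mathbb L_2$-valued signals because $a>1/2$.

**Part (i): reduction.** The matrix $\Xi$ cancels in $\operatorname{Cov}(\xi)$, so the observed bands are independent. The covariance of $Y$ with the scores outside $\mathcal I$ depends on neither $v$ nor $\mathsf L$. Subtract from $Y$ its regression on those scores, and call the result $Y'$. Those scores can then be discarded.

Let $\sigma_0^2\ge1$ be the variance of $Y'$ under hypothesis 0. Write $\xi_{\mathcal S}$ and $\xi_c$ for the active and inactive scores in $\mathcal I$. Then
$$
\operatorname{Cov}(\xi_{\mathcal S},Y')=\omega(\Pi\Pi^\top-I)v,\qquad \operatorname{Cov}(\xi_c,Y')=\mathsf L_c\Pi^\top v,
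$$
$$
\operatorname{Var}(Y')=\sigma_0^2+\omega v^\top(\Pi\Pi^\top-I)v .
$$
Comparing covariances shows that these variables can be generated as
$$
\xi_c=\omega^{-1/2}\mathsf L_cF+\zeta_c,\qquad \xi_{\mathcal S}=\sqrt\omega\,\Pi F+\zeta_{\mathcal S},\qquad Y'=\sqrt\omega\,v^\top\Pi F+\zeta_Y .
$$
Here $F\sim N(0,I_{d_1})$, $\zeta_c$ and $(\zeta_{\mathcal S},\zeta_Y)$ are independent centered Gaussian vectors, with
$$
\operatorname{Cov}(\zeta_{\mathcal S})=(4+\tau)I,\qquad \operatorname{Cov}(\zeta_{\mathcal S},\zeta_Y)=-\omega v,\qquad \operatorname{Var}(\zeta_Y)=\sigma_0^2-\omega\|v\|^2 .
$$
The covariance of $\zeta_c$ is $(4+\tau)I-(\omega^{-1}-1)\mathsf L_c\mathsf L_c^\top$. By the choice of $\omega$, it is positive definite for good $\mathsf L$.

Consider the experiment that reveals $\mathsf L_c$ and $n$ copies of $(F,\xi_{\mathcal S},Y')$. It is defined for every $\mathsf L$. For good $\mathsf L$, the original data can be simulated from it without knowing $\Pi$ or $v$. A procedure with worst-case error below $1/5$ would thus have error below $0.21$ under each hypothesis in this experiment. The matrix $\mathsf L_c$ is independent of the other observations and carries no information.

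**Part (i): second moment.** Let $\mathbf F$ be the $n\times d_1$ matrix of factors. Let $\varrho_i$ be the eigenvalues of $\mathbf F\mathbf F^\top/d_1$, and put
$$
e_i=\omega(\varrho_i-1),\qquad h_i=4+\tau+\omega\varrho_i\ge\max(\tau,|e_i|).
$$
Condition on $\mathbf F$, integrate out $\Pi$, and rotate the sample to the corresponding eigenbasis. The rotated observations are independent and Gaussian. The $i$th has covariance
$$
\begin{pmatrix}h_iI&e_iv\\e_iv^\top&\sigma_0^2+e_i\|v\|^2\end{pmatrix}.
$$

We have $\mathbb E\sum_i(\varrho_i-1)^2=n(n+1)/d_1$ and $\mathbb E\sum_i|\varrho_i-1|\le2n$. By Markov's inequality, with probability at least $0.98$,
$$
\sum_ie_i^2\le200(\omega n)^2/d_1,\qquad \sum_i|e_i|\le200\,\omega n .
$$
Restrict to this event. The conditional errors remain below $0.21/0.98<1/4$. Moreover,
$$
\mathcal J:=\sum_ie_i^2/h_i\le200\min\Big\{\omega n,\frac{(\omega n)^2}{\tau d_1}\Big\}\le C/\nu_m^- .
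$$

We claim that $\mathcal W:=\rho^4\sum_ie_i^2\le Cc^2$. Write $\ell=\ell(m,t_q)$.

- If $\tau d_1\le\omega n$, then $\rho^2\le Cc\ell/(\omega n)$, so $\mathcal W\le Cc^2\ell^2/d_1$. This is at most $Cc^2$, because $\ell^2\le4mt_q^2$ and $d_0\ge t_q^2$.
- Otherwise $\rho^2\le Cc\ell\tau d_1/(\omega n)^2$, so $\mathcal W\le Cc\rho^2\tau\ell$. For $t_q\le m$, we have $\rho^2\tau\ell\le2cm^{2b+1-2r}\le2c$, since $r-b>1/2$. For $t_q>m$, we have $\rho^2\tau\ell\le2ct_q^{2b+1}/q\le Cc$.

Choose $c$ so small that $\mathcal W\le0.01$ and $2\mathcal J\rho^2\le0.02\,\ell$. Then (19) applies to observation $i$, with $u=e_iv/(\sigma_0\sqrt{h_i})$ and $w=e_i\rho^2/\sigma_0^2$. Together with (18), it bounds the conditional second moment of the likelihood ratio for hypothesis $j$ by
$$
e^{\mathcal W}\,\mathbb E\exp(2\mathcal J|v^\top v'|)\le2.1e^{0.01}q\le2.2q .
$$
So (17) holds with $k=q$, which contradicts the error bound of $1/4$.

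**Parts (ii) and (iii).** Fix good loadings on all bands, and take $\Gamma=\Gamma^{\mathsf L}+4I$. Let the error scores be independent, with variance $\tau'\in\{\tau,0\}$ on $\mathcal I$ and zero elsewhere. These covariances are the same under all hypotheses. Take $\sigma^2=2-v^\top\Gamma v$, and form $Y'$ as above. Its variance $\sigma_0^2\ge2$ does not depend on $v$.

Let $\Gamma_{\mathcal I}$ be the restriction of $\Gamma$ to the band. Formula (19) applies with $w=0$ and $u=(\Gamma_{\mathcal I}+\tau'I)^{-1/2}\Gamma_{\mathcal I}v/\sigma_0$. Also,
$$
\Gamma_{\mathcal I}(\Gamma_{\mathcal I}+\tau'I)^{-1}\Gamma_{\mathcal I}\preceq\frac{\|\Gamma\|}{\|\Gamma\|+\tau'}\,\Gamma_{\mathcal I}.
$$
The second moment for hypothesis $j$ is therefore at most $\mathbb E\,e^{|v^\top Hv'|}$, for an $m\times m$ matrix $H$ with $\|H\|\le Cn/(1+\tau'/\Lambda)$. For small $c$, (18) gives (17), with $k=q$ in (ii) and $k=p$ in (iii). The choice $\tau'=0$ covers error-free curves. ∎

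#### B.6. Proof of Corollary 1

Take $J>1/\varsigma$, and fix $\delta$ so that the failure probability in Theorem 2 is at most $1/10$. Choose $m=\bar m\in\mathcal M$ with $m\asymp\Psi^{-1/(2r)}$. The assumptions give $q\le n$ and $t_q\le t_p\le Cm$, and they make $m$ grow at least as a power of $n$.

In regime (a), $m\le Cn^{2/(4r+1)}$, so $\tau^2\le C\Lambda$ and
$$
\nu_m\asymp\nu_m^-\asymp n^{-1}+dm^{2b+1}n^{-2}.
$$
In regime (b),
$$
\nu_m\asymp\nu_m^-\asymp m^{2b}n^{-1}+pm^{6b+1}n^{-2}.
$$
In both regimes, $\nu_m\sqrt{mt_q}\asymp m^{-2r}\asymp\Psi$. Hence $\eta(m,\bar t)\le C\Psi$ and $\eta(m,t)\le C\Psi\sqrt{t_p}$.

Both values of $\gamma$ are at most $Cqm^{2b+1/2-2r}\le Cn^{-\varsigma}$, which is below $n^{-1/J}$ for large $n$. Theorem 2 gives the upper bound.

Finally, $q\Psi\sqrt{t_p}\le q\Psi^{1-1/(4r)}\le n^{-\varsigma}$. So the range of $G$ is nonempty and $\Psi\le1/q$. Theorem 3(i) gives the lower bound. ∎
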